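# Many Hops for the Price of One: Optimal Layer-Dependent Sparsification of Graph Propagation

Claude

*Autonomous unpublished manuscript*

## Abstract

Graph sparsification makes each hop of a Graph Neural Network (GNN) cheaper, but the total cost still grows with the number of hops. We show that this growth disappears when each layer may use its own reweighted subgraph. On every weighted undirected graph with $n$ nodes, and for every $L$, the $L$-hop diffusion can be applied to spectral-norm error $\epsilon$ with $O(n/\epsilon^2)$ operations *in total*. The computation passes messages only along original edges and uses $\tilde O(\sqrt L)$ layers. The operation count is optimal up to a constant for every $L$, and the number of layers is optimal up to logarithms. At a polylogarithmic loss in operations, one scalar per node suffices: the diffusion is approximately a product of graph-supported matrices with $\tilde O(n/\epsilon^2)$ off-diagonal entries altogether. The same upper bounds hold for graph Laplacian smoothing. In contrast, any scheme in which a pruned edge stays pruned needs $\Omega(n\sqrt L)$ messages on a cycle, even if it adapts to the features.

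## 1. Introduction

Graph propagation dominates the cost of decoupled GNNs on large graphs. Models such as SGC (Wu et al., 2019) and APPNP (Klicpera et al., 2019) multiply each feature vector by a diffusion matrix $L$ times. On a graph with $m$ edges this takes order $mL$ messages.

Liao et al. (2025) argue that one sparse graph shared by all layers is too rigid. Their method, Unifews, removes individual messages layer by layer, keeps node values through skip connections, and hands the surviving edges to the next layer. Its analysis relates the error to the fraction of edges removed. It leaves the underlying question open: **if every layer may choose its own entries, how few operations does $L$-hop propagation need?**

For one hop, $O(n/\epsilon^2)$ operations suffice (Batson et al., 2012). For $L$ hops, information may have to travel a distance of $\sqrt L$, so one might expect at least $n\sqrt L$ operations. We prove that this expectation is correct for static and progressive pruning and false in general.

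In summary, (1) we determine the worst-case cost of $L$-hop propagation to be $\Theta(n/\epsilon^2)$ for every $L$, attained at nearly optimal depth (Theorems 4.2 and 5.1); (2) we obtain nearly the same cost from a plain product of layer-dependent sparse matrices (Theorem 4.5); (3) we show that these savings require pruned edges to return in later layers (Theorem 5.2).

## 2. Preliminaries and Related Works

### 2.1 Propagation Architecture

**Graph Notation.** Let $\mathcal G=\langle\mathcal V,\mathcal E\rangle$ have $n\ge2$ nodes and a symmetric nonnegative weight matrix $A$. Self-loops are allowed. The degrees $d_v=\sum_uA[u,v]$ are positive and form the diagonal matrix $D$. Put
$$T=D^{-1/2}AD^{-1/2},\qquad \kappa=\max_v d_v/\min_v d_v .$$
Unweighted graphs have $\kappa\le n$. Distances count edges, $\|\cdot\|$ is the Euclidean or spectral norm, and $0<\epsilon\le1/3$. Constants in $O(\cdot)$ are absolute. The notation $\tilde O$ hides powers of $\log(n\kappa/\epsilon)$ and never any dependence on $L$.

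**Decoupled GNN.** For an integer $L\ge1$, a *propagation of range $L$* is either $T^L$ or
$$R_c=(I+c(I-T))^{-1},\qquad 0<c\le L .$$
The first is the SGC operator. The second solves the graph Laplacian smoothing problem $\min_p\|p-x\|^2+c\,p^\top(I-T)p$ and is the limit of APPNP.

**Definition 2.1 (Schedule).** A schedule acts on scalar registers located at the nodes. Each node $v$ has a main register, which initially holds $x[v]$ and finally holds the output. All other registers start at zero.

- A *layer* is a matrix acting on the registers whose nonzero entries join registers at equal or adjacent nodes. Its *cost* is the number of entries in which it differs from the identity.
- A *schedule* is a sequence of layers that does not depend on $x$. Its cost is the sum of their costs, and its *depth* is their number.
- A schedule is *in-place* if it uses only the main registers.

Keeping a value unchanged is free, as with a skip connection. Messages and local arithmetic are both charged. A schedule *$\epsilon$-approximates* $P$ if the matrix $\hat P$ that it computes satisfies $\|\hat P-P\|\le\epsilon$. Applying it to each column of a feature matrix $X$ then gives $\|\hat PX-PX\|_F\le\epsilon\|X\|_F$.

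**One Hop.** Batson et al. (2012) show that any sum of rank-one positive semidefinite $n\times n$ matrices is approximated within a factor $1\pm\delta$ by $O(n/\delta^2)$ of its terms, reweighted. Applying this to $I-T$ and rescaling gives one in-place layer $\hat T$ with
$$\|\hat T\|\le1,\qquad\|\hat T-T\|\le\delta,\qquad\text{cost }O(n/\delta^2).\tag{1}$$

### 2.2 Taxonomy of Multi-Hop Sparsification

**Static Sparsification.** A spectral sparsifier can be combined with Chebyshev acceleration (Shuman et al., 2011). Every retained edge is then used about $\sqrt L$ times.

**Sparsification of Powers.** Cheng et al. (2015), Jindal et al. (2017) and Ahmadinejad et al. (2023) sparsify the multi-step walk itself. Their edge counts do not depend on $L$, but their edges join nodes that need not be adjacent in $\mathcal G$. Our question concerns message passing on the given graph.

**Edge-Variant and Distributed Computation.** Products of graph-supported matrices underlie edge-variant filters (Coutino et al., 2019), whose coefficients are fitted to a target. Distributed Laplacian solvers (Forster et al., 2021) also communicate along edges. They reach high accuracy without central preprocessing, in $n^{o(1)}(\sqrt n+\operatorname{diam}\mathcal G)$ rounds.

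**Random Forest Estimators.** The closest work is that of Pilavcı et al. (2021). They show that averaging over the trees of a random spanning forest is an unbiased estimator of $R_cx$. Matrix concentration then gives a schedule for $R_c$ of cost $O(n\log n/\epsilon^2)$. Approximation by polynomials in a resolvent, as in Orecchia et al. (2012), extends this to other smooth filters with further logarithms. That combination needs extra registers, and its depth depends on the heights of the trees. We start from the same estimator. Our contributions are the exact order of the cost, the $\sqrt L$ depth, the in-place factorization and the lower bounds.

| Method for $R_L$ | Cost | Depth | Only edges of $\mathcal G$ |
|---|---|---|---|
| Power series | $\tilde O(mL)$ | $\tilde O(L)$ | yes |
| Static sparsifier with Chebyshev | $\tilde O(n\sqrt L/\epsilon^2)$ | $\tilde O(\sqrt L)$ | yes |
| Sparsifying the dense operator | $O(n/\epsilon^2)$ | $1$ | no |
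| Averaging forest estimators | $O(n\log n/\epsilon^2)$ | tree height | yes |
| **Theorem 4.2** | $O(n/\epsilon^2)$ | $\tilde O(\sqrt L)$ | yes |
| **Theorem 4.5** (in-place) | $\tilde O(n/\epsilon^2)$ | $\tilde O(\sqrt L/\epsilon^2)$ | yes |

## 3. Graph Smoothing under Random Forests

Eigenvalues of $T$ near both $1$ and $-1$ survive in $T^L$, so we treat both ends of the spectrum. Fix a sign $\sigma=\pm1$ and $c>0$. Let $B$ have the row
$$\sqrt{cA[u,v]}\,\big(e_u/\sqrt{d_u}-\sigma e_v/\sqrt{d_v}\big)^\top$$
for each edge $uv$ with $u\neq v$, and the row $\sqrt{c(1-\sigma)A[v,v]/d_v}\,e_v^\top$ for each loop. Then $B^\top B=c(I-\sigma T)$. Put $M=I+B^\top B$ and $R_c^\sigma=M^{-1}$, so that $R_c^+=R_c$.

Write $B_F$ for the rows indexed by $F\subseteq\mathcal E$. Draw a random edge set $S$ with
$$\Pr(S=F)=\det(B_FB_F^\top)/\det M ,$$
and let $\Pi$ be the orthogonal projection onto $\ker B_S$. We call $\Pi$ a *forest projection* with parameters $(\sigma,c)$. The next lemma is known; see Pilavcı et al. (2021) for $\sigma=1$, and Kulesza and Taskar (2012) and Dereziński et al. (2020) for general matrices.

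**Lemma 3.1 (Forest Representation).**

(a) $\mathbb E\,\Pi=R_c^\sigma$.

(b) $\Pr(F\subseteq S)=\det(B_FR_c^\sigma B_F^\top)$.

(c) $\Pi=\sum_Cu_Cu_C^\top$, where $C$ runs over the components of $(\mathcal V,S)$ that are trees. The unit vector $u_C$ is supported on $C$, where $|u_C[v]|$ is proportional to $\sqrt{d_v}$. If $\sigma=1$, every component is a tree and one can take $u_C\ge0$.

These statements remain true if rows of $B$ are deleted and $M$ and its inverse are redefined accordingly.

A forest has fewer than $n$ edges whatever the value of $c$, but its paths may be long. Our main structural result provides shortcuts, even after an adversary blocks some nodes.

**Definition 3.2 (Short Edge Set).** An edge set $S$ is *$r$-short* if the following holds for every $k\ge1$ and every set $Z$ of at most $k$ nodes. Among any $k$ node-disjoint paths in $S$ that avoid $Z$, at least one has its ends within distance $r$ in $\mathcal G-Z$.

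**Lemma 3.3 (Robust Shortcuts).** For every $\sigma$, $c$ and $\beta\in(0,1/2)$, there is a positive integer $r=O(\sqrt{1+c}\,\log(n\kappa/\beta))$ such that $S$ is $r$-short with probability at least $1-\beta$.

The proofs are in Appendices A.1 and A.2. The case $k=1$, $Z=\emptyset$ says that any two nodes of one tree are within distance $r$ in $\mathcal G$. The general case lets us route many shortcuts at once, with $Z$ the set of congested nodes.

The two signs combine as follows. For $a>0$, put $\rho=\sqrt{a/(1+a)}$ and $c=\rho/(1-\rho)\le2+2a$. Then $R_c^\sigma=(1-\rho)(I-\sigma\rho T)^{-1}$, and partial fractions give
$$Q_a:=\big(I+a(I-T^2)\big)^{-1}=\tfrac{1+\rho}{2}\,(R_c^++R_c^-).\tag{2}$$

## 4. Algorithm and Theory

This section builds schedules from forest projections, using three ideas:

- **Sparsifying whole trees.** Each tree is a rank-one matrix whose price is its size. Repeatedly keeping the cheaper half of a balanced split gives the optimal total price.
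- **Sharing the graph.** Robust shortcuts let all trees of a forest act at once, with no extra memory.
- **Multiplying instead of averaging.** A propagation is nearly the exponential of a signed mixture of forest projections, so it is nearly a product of many small forest steps.

### 4.1 Propagation with Optimal Cost

**Proposition 4.1 (Bound for Smoothing).** For every $\sigma$, $c>0$ and $\delta\in(0,1]$, some symmetric matrix within $\delta$ of $R_c^\sigma$ has a schedule of cost $O(n/\delta^2)$ and depth $O(\sqrt{1+c}\,\log(n\kappa/\delta))$.

We then expand $T^{2a}$ in Chebyshev polynomials of $Q_a$. Terms of higher degree have smaller coefficients and tolerate coarser approximations of $Q_a$, so their costs form a convergent series.

**Theorem 4.2 (Many Hops for the Price of One).** On every graph, every propagation of range $L$ is $\epsilon$-approximated by a schedule with
$$\text{cost }\;O(n/\epsilon^2)\qquad\text{and depth }\;O\big(\sqrt L\,\log(n\kappa/\epsilon)\log^2(1/\epsilon)\big).$$

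The proofs are in Appendices A.3 and A.4. The cost does not depend on $L$, $m$ or the weights, and nothing is assumed about the distribution of degrees or features.

### 4.2 Propagation in Place

Theorem 4.2 uses auxiliary registers. A sparsified propagation in the usual sense keeps one value per node and feature, and updates it by $p_{(l)}=\hat T_{(l)}p_{(l-1)}$. Two more lemmas lead to this form. Write $\ell=\log(1/\epsilon)\geq 1$ and $s_0=50\ell^3$.

**Lemma 4.3 (In-Place Forest Step).** If $S$ is $r$-short, then for all real $\alpha,\alpha'$ the matrix $\alpha I+\alpha'\Pi$ has an in-place schedule of cost $O(n\log n)$ and depth $O(r\log^6n)$.

**Lemma 4.4 (Propagation as an Exponential).** Let $P=R_c$ with $c\le L$, or let $P=T^L$ with $L$ even and $L\ge16s_0$. There is a random matrix $Y=\alpha I+\alpha'\Pi$, where $(\alpha,\alpha',\sigma,c')$ is drawn first and $\Pi$ is then a forest projection with parameters $(\sigma,c')$, such that
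$$\|Y\|\le3s_0,\qquad \mathbb EY\succeq0,\qquad\|e^{-\mathbb EY}-P\|\le\epsilon,\qquad\mathbb E\sqrt{1+c'}=O(\sqrt L).$$

> **Algorithm 1: In-Place Schedule**
>
> 1. Set $K=\Theta(s_0^2\,\epsilon^{-2}\log(n/\epsilon))$.
> 2. Draw independent copies $Y_1,\dots,Y_K$ of $Y$ from Lemma 4.4.
> 3. For $j=1,\dots,K$, append the layers that Lemma 4.3 gives for $I-Y_j/K$.

**Theorem 4.5 (Layer-Dependent Sparsification).** On every graph and for every propagation $P$ of range $L$, there are $n\times n$ matrices $\hat T_{(1)},\dots,\hat T_{(J)}$, supported on $\mathcal E$ and the diagonal, with
$$\|\hat T_{(J)}\cdots\hat T_{(1)}-P\|\le\epsilon,\qquad\sum_{l=1}^J\operatorname{nnz}(\hat T_{(l)}-I)\le\frac n{\epsilon^2}\log^{O(1)}\frac n\epsilon,\qquad J=\tilde O\Big(\frac{\sqrt L}{\epsilon^2}\Big).$$
A randomized algorithm finds them with probability at least $1/2$, using $\operatorname{poly}(n,1/\epsilon)$ real arithmetic operations and evaluations of elementary functions.

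The proofs are in Appendices A.5 to A.7.

**Keeping the Original Depth.** If $L\ge\epsilon^{-4}\log^C(n\kappa/\epsilon)$ for a suitable constant $C$, then $J\le L$. For smaller $L$, repeating (1) with $\delta=\epsilon/L$ costs $O(nL^3/\epsilon^2)$. So for every $L$, the matrix $T^L$ is $\epsilon$-approximated by a product of exactly $L$ graph-supported matrices of total cost $n\,(\epsilon^{-1}\log(n\kappa))^{O(1)}$.

## 5. Optimality

**Theorem 5.1 (Operation Lower Bound).** Let $n$ be even and sufficiently large, and let $n^{-1/4}\le\epsilon\le10^{-2}$. For every $L\ge1$, there is a weighted graph on $n$ nodes on which every schedule that $\epsilon$-approximates $T^L$ has cost $\Omega(n/\epsilon^2)$. This holds even if layers may join arbitrary registers. The same statement holds for $R_L$.

Next consider deterministic synchronous protocols in which each node knows the graph and its own input. Nodes may compute arbitrary functions and send arbitrary messages to their neighbors. Call such a protocol *progressive* if a directed edge that is silent in one round is silent in all later rounds. Propagation on a static sparsifier is progressive. So is the decoupled Unifews algorithm, for any thresholds, since the sender of a message can evaluate its pruning test.

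**Theorem 5.2 (Limit of Progressive Pruning).** There are constants $\epsilon_0,L_0>0$ such that the following holds on the cycle with unit self-loops, for $L\ge L_0$ and $n\ge7\sqrt L$.

(a) A progressive protocol whose output $y$ always satisfies $\|y-T^Lx\|\le\epsilon_0\|x\|$ sends $\Omega(n\sqrt L)$ messages on some input.

(b) A schedule that $\epsilon_0$-approximates $T^L$ has depth at least $\lfloor\sqrt L\rfloor$.

The proofs are in Appendices A.8 and A.9. When $L$ has order $n^2$, progressive pruning needs $\Omega(n^2)$ messages where Theorem 4.2 uses $O(n)$.

## 6. Conclusion

Layer dependence removes the number of hops from the worst-case cost of graph propagation. The optimal cost is $\Theta(n/\epsilon^2)$ at every range, and a product of reweighted subgraphs comes within logarithmic factors of it. Nested edge sets cannot achieve this.

**Limitation.** The results concern linear propagation on undirected graphs, and do not cover nonlinearities between hops. Schedules use reweighting, including negative weights. Their construction is central and is not counted in the cost, and Theorem 4.2 is an existence statement. On graphs that are already sparse, the factor $\epsilon^{-2}$ means that a saving appears only for large $L$. We make no empirical claims.

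## A. Detailed Proofs

### A.1 Proof of Lemma 3.1

By Cauchy–Binet, $\det M=\sum_F\det(B_FB_F^\top)$. Append a row $y^\top$ to $B$, apply this identity again and subtract. With $\Pi_F$ the projection onto $\ker B_F$, we get
$$\det(M+yy^\top)-\det M=\sum_F\det(B_FB_F^\top)\,y^\top\Pi_Fy .$$
The left side is $\det M\cdot y^\top M^{-1}y$, which proves (a). Part (b) is the standard formula for the marginal kernel of a determinantal measure (Kulesza and Taskar, 2012), here $BB^\top(I+BB^\top)^{-1}=BM^{-1}B^\top$.

The rows indexed by $S$ are independent, so a component with $k$ nodes has at most $k$ edges, counting loops. If it has $k$, it contributes nothing to $\ker B_S$. Otherwise it is a tree, and the equations $y[u]/\sqrt{d_u}=\sigma y[v]/\sqrt{d_v}$ along its edges determine $u_C$ up to sign. For $\sigma=1$, the vector $(\sqrt{d_v})_{v\in C}$ lies in the kernel for every component $C$, so only trees occur. None of these arguments needs all rows of $B$ to be present. ∎

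### A.2 Proof of Lemma 3.3

Every edge set is $n$-short, so we may assume $c\le n^2$. Write $\Pr^\sigma$ for the law of $S$.

**Removing the sign.** Let $\gamma$ be a path with at least one edge and with node set $U$. Restrict $B_\gamma$ to the columns in $U$, and let $z$ be a unit vector spanning its kernel. Let $G$ be the principal submatrix of $M^{-1}$ on $U$. Lemma 3.1(b) and the cofactor formula, in an orthonormal basis containing $z$, give
$$\Pr{}^\sigma(\gamma\subseteq S)=\det(B_\gamma B_\gamma^\top)\cdot\det G\cdot z^\top G^{-1}z .$$
The first factor does not depend on $\sigma$, because a path is bipartite. The last lies in $[1,1+2c]$, because the spectrum of $M$ does.

Write $M_W$ for the principal submatrix on $W$. By Jacobi's identity, $\det G=\det M_{\mathcal V\setminus U}/\det M$. Deleting the nodes of $U$ one at a time writes this ratio as a product of positive numbers of the form
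$$(M_W)^{-1}[v,v]=\frac1{1+c}\sum_{j\ge0}\Big(\frac{\sigma c}{1+c}\Big)^j(T_W)^j[v,v].$$
Since $T$ is entrywise nonnegative, each is largest for $\sigma=1$. Hence
$$\Pr{}^\sigma(\gamma\subseteq S)\le(1+2c)\Pr{}^+(\gamma\subseteq S).\tag{3}$$

**One path.** Fix $Z$, and fix nodes $v,v'\notin Z$ at distance more than $r$ in $\mathcal G-Z$. Take $\sigma=1$ and delete the rows of all edges that meet $Z$, leaving the other rows unchanged. Call the resulting objects $M_Z$ and $\Pr_Z$. Since $M_Z^{-1}\succeq R_c^+$, Lemma 3.1(b) gives $\Pr^+(\gamma\subseteq S)\le\Pr_Z(\gamma\subseteq S)$ for every path $\gamma$ avoiding $Z$.

Under $\Pr_Z$ the set $S$ is a forest, so it contains at most one path from $v$ to $v'$. If it contains one, then $\Pi[v,v']\ge1/(n\kappa)$, and otherwise $\Pi[v,v']=0$. By Lemma 3.1(a),
$$\sum_{\gamma:v\to v'}\Pr{}_Z(\gamma\subseteq S)\le n\kappa\,M_Z^{-1}[v,v'] .$$

We bound this entry as in Demko et al. (1984). The spectrum of $M_Z$ lies in $[1,1+2c]$, so Chebyshev approximation gives a polynomial $q$ of degree $r$ with $\|M_Z^{-1}-q(M_Z)\|\le2e^{-2r/\sqrt{1+2c}}$. The distance assumption gives $q(M_Z)[v,v']=0$. Together with (3),
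$$\sum_{\gamma:v\to v',\ \gamma\cap Z=\emptyset}\Pr{}^\sigma(\gamma\subseteq S)\le\theta:=2(1+2c)\,n\kappa\,e^{-2r/\sqrt{1+2c}} .$$

**Many paths.** For disjoint paths, Lemma 3.1(b) and Fischer's determinant inequality give
$$\Pr{}^\sigma(\gamma_1\cup\dots\cup\gamma_k\subseteq S)\le\prod_i\Pr{}^\sigma(\gamma_i\subseteq S).$$
For each $k$ there are at most $(n+1)^k$ sets $Z$ and $n^{2k}$ choices of ends. So $S$ fails to be $r$-short with probability at most $\sum_{k\ge1}(2n^3\theta)^k$. Since $c\le n^2$, some $r$ of the stated order makes $2n^3\theta\le\beta/2$, and the sum is then at most $\beta$. ∎

### A.3 Proof of Proposition 4.1

It suffices to reach error $16\delta$ for $\delta\le1/14$. Take $r$ from Lemma 3.3 with $\beta=\delta$, and let $R'=\mathbb E[\Pi\cdot\mathbf 1\{S\text{ is }r\text{-short}\}]$. Then $\|R'-R_c^\sigma\|\le\delta$, and Lemma 3.1(c) gives weights $p_C\ge0$ with
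$$R'=\sum_Cp_C\,u_Cu_C^\top\preceq I,\qquad\sum_Cp_C|C|\le n .$$
The sums run over finitely many trees $C$, in each of which all nodes are within distance $r$ of each other in $\mathcal G$.

**Choosing trees.** We use the theorem of Kyng et al. (2020), which refines Marcus et al. (2015). For any vectors $w_i$ there are signs $\xi_i$ with
$$\Big\|\sum_i\xi_iw_iw_i^\top\Big\|\le4\Big\|\sum_i(w_iw_i^\top)^2\Big\|^{1/2}.$$
Iterated halving is a standard use of such bounds. Here we also track the sizes of the trees.

Let $\eta=2^{-j}\delta^2$, and make a list containing $\lfloor p_C/\eta\rfloor$ copies of each $C$. For large $j$, the matrix $\Sigma=\eta\sum_{\rm list}u_Cu_C^\top\preceq I$ is within $\delta$ of $R'$. Also $\eta\sum_{\rm list}|C|\le n$.

Apply the theorem to the vectors $\sqrt\eta\,u_C$. Keep the sign class whose trees have the smaller total size, and double $\eta$. This preserves $\eta\sum_{\rm list}|C|\le n$. It changes $\Sigma$ by at most $4\sqrt{\eta\|\Sigma\|}$, in terms of the old values.

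Repeat until $\eta=\delta^2$. As long as $\|\Sigma\|\le2$, the changes sum to at most $4\delta\sum_{i\ge0}2^{-i/2}<14\delta\le1$. By induction, $\|\Sigma\|\le2$ throughout. The final $\Sigma$ is within $16\delta$ of $R_c^\sigma$, and its trees have total size at most $n/\delta^2$.

**Applying one tree.** We use the subdivision idea of Haeupler et al. (2018). Root $C$. Some residue class of depths modulo $r$ contains at most $|C|/r$ nodes. Call these nodes and the root *leaders*.

Sum the values $u_C[v]x[v]$ up the tree as far as the nearest leader. Each leader then sends its sum to the root along a shortest path of $\mathcal G$, using fresh registers. This computes $u_C^\top x$ in depth $O(r)$ at cost $O(|C|+r\cdot|C|/r)=O(|C|)$. Send the result back along the same routes, and multiply it at $v$ by $\eta\,u_C[v]$.

Run all trees side by side and add their outputs. The cost is $O(n/\delta^2)$ and the depth is $O(r)$. ∎

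### A.4 Proof of Theorem 4.2

Proposition 4.1 covers $R_c$. An odd hop is supplied by (1), so let $L=2a$ with $a\ge1$ an integer. It suffices to reach error $O(\epsilon)$.

The spectrum of $Q_a$ lies in $\mathcal I=[1/(1+a),1]$, an interval of length between $1/2$ and $1$. We have $T^{2a}=g(Q_a)$, where $g(q)=(1-(1/q-1)/a)^a$.

**Coefficients.** Let $q\in\mathcal I$ and $x=1/q-1\in[0,a]$. If $\zeta\in\mathbb C$ and $|\zeta-q|\le q/11$, then $|1/\zeta-1/q|\le(1+x)/10$. Therefore
$$|g(\zeta)|\le\Big(1-\frac xa+\frac{1+x}{10a}\Big)^a\le e^{1-0.9/q}.$$
Cauchy's estimate and $y^ke^{-y}\le k!$ give $|g^{(k)}(q)|\le e\,13^k(k!)^2$, uniformly in $a$.

Map $\mathcal I$ affinely onto $[-1,1]$. This turns $Q_a$ into a symmetric contraction $\Lambda$, and $g$ into a function $f$ obeying the same derivative bounds. By Jackson's theorem (Cheney, 1966), for $j\ge2k$ the error of best uniform approximation of degree $j$ satisfies
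$$E_j(f)\le(\pi/j)^k\max|f^{(k)}|\le e\,(13\pi k^2/j)^k .$$
Choose $k=\lfloor\sqrt{j/(13\pi e)}\rfloor$. Write $f=\sum_j\alpha_j\mathsf C_j$ in Chebyshev polynomials of the first kind. Since $|\alpha_{j+1}|\le2E_j(f)$, we obtain
$$|\alpha_j|=O(e^{-b\sqrt j})\quad\text{for an absolute constant }b>0.\tag{4}$$

**Stability.** Let $\hat\Lambda$ be a symmetric contraction with $\|\hat\Lambda-\Lambda\|\le\delta$. Let $\mathsf U_j$ denote the Chebyshev polynomials of the second kind. The three-term recurrence gives
$$\mathsf C_j(\hat\Lambda)-\mathsf C_j(\Lambda)=\mathsf U_{j-1}(\hat\Lambda)(\hat\Lambda-\Lambda)+2\sum_{i=1}^{j-1}\mathsf U_{j-1-i}(\hat\Lambda)(\hat\Lambda-\Lambda)\mathsf C_i(\Lambda).$$
Since $|\mathsf U_i|\le i+1$ and $|\mathsf C_i|\le 1$ on $[-1,1]$, this difference has norm at most $j^2\delta$.

**The schedule.** By (4), truncating the expansion at some $j_0=O(\log^2(1/\epsilon))$ causes error at most $\epsilon$. For $1\le j\le j_0$, set $\delta_j=\min(1,\epsilon j^2)$. Apply (2) and Proposition 4.1 with accuracy a small constant times $\delta_j$, and rescale. This gives a symmetric contraction $\hat\Lambda_j$ within $\delta_j$ of $\Lambda$, with cost $O(n/\delta_j^2)$ and depth $O(\sqrt L\log(n\kappa/\epsilon))$.

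Compute each $\mathsf C_j(\hat\Lambda_j)x$ by the recurrence, all side by side, and output $\alpha_0x+\sum_{j=1}^{j_0}\alpha_j\mathsf C_j(\hat\Lambda_j)x$. The error is at most $\epsilon+\epsilon\sum_j|\alpha_j|j^4=O(\epsilon)$. The cost is
$$O\Big(\sum_{j\le j_0}\frac{jn}{\delta_j^2}\Big)=O\Big(\frac n{\epsilon^2}\sum_{j\ge 1}j^{-3}+nj_0^2\Big)=O(n/\epsilon^2).$$
The depth is $O(j_0\sqrt L\log(n\kappa/\epsilon))$. ∎

### A.5 Proof of Lemma 4.3

Consider paths in $\mathcal G$ whose ends are all distinct. A *pair step* applies a prescribed $2\times2$ matrix to the two ends of each path and leaves all other values unchanged.

**Lemma A.1 (Routing without Memory).** Suppose that each path has at most $h$ nodes and that each node lies on at most $h$ paths. Then the pair step has an in-place schedule of depth $O(h\log^3n)$, with cost at most a constant times the total length of the paths.

*Proof.* We start with a basic routine, for paths of at most $h_1$ nodes with each node on at most $h_2$ of them. Greedily divide the paths into $h_1h_2$ classes of node-disjoint paths. Within a class, swap each first value along its path until it is next to the last node. Apply the matrix there and swap back. The total depth is $O(h_1^2h_2)$, and the cost is linear in the total length.

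We may assume $h\le n$. Let $w=8\lceil C\log n\rceil$ for a large constant $C$. The basic routine handles all paths with fewer than $w$ nodes in depth $O(w^2h)$. Cut each remaining path into consecutive *windows* of $w$ to $2w$ nodes.

Give each node one of four colors, independently and uniformly. Following Leighton et al. (1994), give each path an independent uniform delay $\tau\in\{1,\dots,h\}$. Its $j$-th window is *active* in phase $\tau+j$. In a given phase, a node lies in at most one active window in expectation. By Chernoff and union bounds, the following both hold with probability at least $1/2$:

- every window has at least $w/8$ nodes of each color;
- in every phase, every node lies in at most $w/8$ active windows.

Fix such a choice. Divide the paths into 16 batches by the colors of their first and last nodes, and treat the batches in turn. In one batch, at least two colors do not occur at any end. Assign one to the even phases and another to the odd phases. By Hall's theorem, the active windows of a phase contain distinct *parking nodes* of that phase's color.

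Call the value that starts at the first node of a path its *token*. In each phase, do two things:

1. For each active window, exchange the token of its path with the value at its parking node.
2. For each path whose last window is active, apply the prescribed matrix to its token and its last node.

At the start of a phase, every unfinished token is at the first node of its path or at a parking node of the other parity. So the exchanges involve distinct nodes and displace no other unfinished token. They never involve last nodes. Each action takes place within an active window and its predecessor, so the basic routine applies with $h_1=4w$ and $h_2=w/4$.

After at most $2h$ phases, undo all exchanges in reverse order. Every value returns to its own node, and each prescribed matrix has been applied once. The depth is $O(hw^3)$, and each window costs $O(w)$. ∎

**Rerouting paths of $S$.** Take a pair step on $k$ node-disjoint paths of $S$. We choose new routes one at a time. Let $Z$ be the set of nodes that already lie on $2(r+1)$ new routes.

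Suppose fewer than $k/2$ routes have been chosen, each with at most $r+1$ nodes. Then $|Z|<k/4$. As the original paths are disjoint, more than $k/4$ of the remaining ones avoid $Z$. Since $S$ is $r$-short, one of them has its ends within distance $r$ in $\mathcal G-Z$. Give it a shortest route in $\mathcal G-Z$, which is also no longer than the original path.

This reroutes at least half of the paths, and Lemma A.1 applies to them with $h=2(r+1)$. Repeating $O(\log n)$ times performs the whole pair step in depth $O(r\log^4n)$. The cost is linear in the original total length.

**Subtree sums.** Root each tree component of $S$. Let $N$ be the matrix that replaces each value by the sum over its subtree, and acts as the identity on the other components. Split the trees into heavy paths by joining each internal node to a child with the largest subtree. The *level* of a heavy path is the number of other heavy paths met on the way to the root, and is at most $\log_2n$.

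To compute $N$, process the levels in decreasing order. On each heavy path of the current level, take prefix sums from the bottom. Then add the value at its top to its parent, if it has one. These last additions form one layer $I+E$ with $E^2=0$, and they cost at most $n$ over all levels.

For the prefix sums use the scheme of Brent and Kung (1982), with positions numbered from 1:

1. For $s=1,2,4,\dots$, add position $j-s$ to position $j$, for all positive multiples $j$ of $2s$.
2. For the same values of $s$ in decreasing order, add position $j$ to position $j+s$, for the same $j$.

Additions involving a missing position are skipped. Each round is a pair step on node-disjoint subpaths of the current level. There are $O(\log^2n)$ rounds in all, and their paths have total length $O(n\log n)$. So $N$ has cost $O(n\log n)$ and depth $O(r\log^6n)$. Inverses and transposes of these steps have the same form, so the same bounds hold for $N^{-1}$, $N^\top$ and $N^{-\top}$.

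**Conjugation.** Consider one tree, with root $o$ and $u=u_C$. Let $U=\operatorname{diag}(u)$ and $\mu=NUu$. The vector $\mu$ is positive and $\mu[o]=1$. Put
$$W=U^{-1}N^{-1}\operatorname{diag}(\mu)N^\top .$$
From $N^\top e_o=\mathbf 1$ and $Ne_o=e_o$ we get $We_o=u$ and $u^\top W=e_o^\top$. Hence
$$\alpha I+\alpha'uu^\top=W(\alpha I+\alpha'e_oe_o^\top)W^{-1}.$$
Apply this to all trees at once, with $W=I$ on the other components. It uses four operators of subtree-sum type and a constant number of diagonal layers. ∎

### A.6 Proof of Lemma 4.4

**Smoothing.** Draw $s\in[1,1/\epsilon]$ with density $1/(\ell s)$. Take $(\sigma,c')=(1,c/s)$ and $Y=\ell(I-\Pi)$. Consider an eigenvector of $T$ with eigenvalue $\lambda$, and put $x=c(1-\lambda)\ge 0$. By Lemma 3.1(a), $\mathbb EY$ acts on it as
$$\int_1^{1/\epsilon}\frac x{s+x}\frac{ds}s=\log\frac{1+x}{1+\epsilon x}\ge0 .$$
So $e^{-\mathbb EY}$ acts as $(1+\epsilon x)/(1+x)$, which is within $\epsilon$ of $1/(1+x)$. Also $\|Y\|\le\ell$ and $c'\le L$.

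**Powers: an integral representation.** Let $L=2a$, so that $a\ge8s_0$. On $\Omega=\mathbb C\setminus[-s_0,0]$, define with principal branches
$$\phi(z)=\exp\big(1-\sqrt{1+s_0/z}\big),\qquad F(z)=z(1-\phi(z)),\qquad H(z)=-a\log(1-F(z)/a).$$
The square root has positive real part, so $|\phi|\le e$ and $|F(z)|\le4|z|$. Since $\phi(\infty)=1$, the function $F$ is analytic at infinity. The maximum principle on $|z|>s_0$ then gives $|F|\le4s_0\le a/2$ throughout $\Omega$. Thus $H$ is analytic and $|H|\le2|F|$.

The function $H(z)/z$ is bounded by $8$ and vanishes at infinity. It has conjugate boundary values on the two sides of $(-s_0,0)$. Collapsing Cauchy's integral onto the slit gives, for $x>0$,
$$H(x)=\int_0^{s_0}\frac x{s+x}\,\nu(s)\,ds,\qquad\nu(s)=-\frac1\pi\operatorname{Im}\frac{H(z)}z\Big|_{z=-s+i0},\qquad|\nu|\le3.\tag{5}$$

**Powers: accuracy.** For $0<x\le a$ we have $0<F(x)<x$. So $H(x)\ge0$ and $e^{-H(x)}=(1-F(x)/a)^a$. We claim that
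$$0\le e^{-H(x)}-(1-x/a)^a\le\epsilon.\tag{6}$$
The function $t\mapsto(1-t/a)^a$ is decreasing and 1-Lipschitz on $[0,a]$. If $x\le2\ell$, the difference is therefore at most $x\phi(x)\le2\ell e^{1-5\ell}\le\epsilon$.

For larger $x$, note that $\psi(y)=1-\exp(1-\sqrt{1+y})$ is concave and $\psi(0)=0$. Hence $F(x)=x\psi(s_0/x)$ is nondecreasing. For $x\ge2\ell$ this gives $F(x)\ge F(2\ell)\ge2\ell-\epsilon\ge\ell$, so $e^{-H(x)}\le e^{-F(x)}\le\epsilon$. This proves (6). Setting $H(0)=0$ extends (5) and (6) to $x=0$.

**Powers: the random matrix.** Draw $s$ uniformly from $(0,s_0)$ and $\sigma$ uniformly from $\pm1$. Let $\rho$ and $c'$ be the parameters that (2) assigns to $Q_{a/s}$. Put
$$Y=s_0\,\nu(s)\big(I-(1+\rho)\Pi\big).$$
Then $\|Y\|\le3s_0$. By (2) and (5),
$$\mathbb EY=\int_0^{s_0}\nu(s)(I-Q_{a/s})\,ds=H\big(a(I-T^2)\big)\succeq0 .$$
Now (6) gives $\|e^{-\mathbb EY}-T^{2a}\|\le\epsilon$. Finally, $\mathbb E\sqrt{1+c'}\le\mathbb E\sqrt{3+2a/s}=O(\sqrt L)$, since $\mathbb E s^{-1/2}=2/\sqrt{s_0}$. ∎

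### A.7 Proof of Theorem 4.5

Again it suffices to reach error $O(\epsilon)$. If $P=T^L$ and $L\le16s_0+1$, repeat (1) with $\delta=\epsilon/L$. This costs $O(nL^3/\epsilon^2)$, which is within the claimed bound. For larger odd $L$, use (1) for one hop. So we may assume that Lemma 4.4 applies, and we analyze Algorithm 1. It is a random product formula in the sense of Campbell (2019), and the martingale argument follows Chen et al. (2021).

**Error.** Let $G=I-\mathbb EY/K$. Since $0\preceq\mathbb EY\preceq KI$, we have $\|G\|\le1$ and $\|G^K-e^{-\mathbb EY}\|\le1/K$. Put $\Phi_0=I$ and $\Phi_j=(I-Y_j/K)\Phi_{j-1}$. Then
$$\Phi_j-G^j=\sum_{i=1}^jG^{j-i}\,\frac{\mathbb EY-Y_i}K\,\Phi_{i-1}.\tag{7}$$
Let $\tau$ be the first index with $\|\Phi_\tau\|>2$, and multiply the $i$-th term of (7) by $\mathbf 1\{i\le\tau\}$. For fixed $j$, the resulting terms are martingale differences of norm at most $b=12s_0/K$.

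The matrix Azuma inequality (Tropp, 2012) bounds the probability that a sum of at most $K$ such differences has norm above $\epsilon$ by $2n\exp(-\epsilon^2/(8Kb^2))$. With a large enough constant in $K$, this is at most $1/(10K)$.

So with probability at least $9/10$, all $K$ stopped sums have norm at most $\epsilon$. On this event $\tau>K$, since otherwise (7) at $j=\tau$ would give $\|\Phi_\tau\|\le1+\epsilon$. Hence $\|\Phi_K-P\|\le2\epsilon+1/K=O(\epsilon)$.

**Cost and depth.** Apply Lemma 3.3 to each sample with $\beta=1/(10K)$. With probability at least $9/10$, the $j$-th edge set is $r_j$-short for every $j$, where $r_j=\tilde O(\sqrt{1+c_j'})$. By Lemma 4.4 and Markov's inequality, $\sum_jr_j=\tilde O(K\sqrt L)$ with probability at least $9/10$. Lemma 4.3 then gives cost $O(Kn\log n)$ and depth $\tilde O(K\sqrt L)$.

**Construction.** The construction samples determinantal measures, finds shortest paths and bipartite matchings, and uses (1). These are polynomial-time tasks, and we may take every $r_j\le n$. The two random conditions in Lemma A.1 can be checked and resampled. Polynomially many trials keep their total failure probability below $1/10$. ∎

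### A.8 Proof of Theorem 5.1

We combine a packing of regular graphs, in the spirit of Carlson et al. (2019), with a count of sign patterns that handles real weights.

**Many separated targets.** Put $N=n/2$ and $d=\lfloor10^{-4}/\epsilon^2\rfloor$, so that $1\le d\le\sqrt N$. Consider unions of $d$ perfect matchings between two sets of $N$ nodes. Each resulting multigraph arises from at most $(d!)^N$ sequences of matchings, so there are at least
$$(N!)^d/(d!)^N\ge(\sqrt N/e)^{Nd}$$
of them. At most $(2N^2+1)^{Nd/10}$ integer $N\times N$ matrices lie within squared Frobenius distance $Nd/10$ of a given one. For large $N$, greedy selection therefore gives at least $N^{Nd/4}$ multigraphs $H$ whose biadjacency matrices are pairwise farther apart than this. Their adjacency matrices $A_H$ differ pairwise by at least $\sqrt{d/10}$ in spectral norm.

Let $X_H=(I-A_H/d)/4$, so that $0\preceq X_H\preceq I/2$. The matrix $T_H=I-X_H/L$ is symmetric and stochastic, so it is the diffusion matrix of a weighted graph. For two members of the family, put $\Delta=X_{H'}-X_H$. Then
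$$T_H^L-T_{H'}^L=\frac1L\sum_{j=0}^{L-1}T_H^j\,\Delta\,T_{H'}^{L-1-j}.$$
Since $\|T_H^j-I\|\le j/(2L)$, and likewise for $H'$, each summand is within $\|\Delta\|/2$ of $\Delta$. So $\|T_H^L-T_{H'}^L\|\ge\|\Delta\|/2$.

The smoothing matrices are $(I+X_H)^{-1}$, and by the resolvent identity they differ by at least $\frac49\|\Delta\|$. In both cases, distinct targets are at distance at least $1/(9\sqrt{10d})>3\epsilon$.

**Few cheap schedules.** Suppose every target is $\epsilon$-approximated at cost at most $s$. We may assume $1\le s\le n^2$. After discarding identity layers and unused auxiliary registers, a schedule has at most $s$ layers and $n+2s$ registers. There are thus $n^{O(s)}$ choices for the positions of its charged entries.

Fix the positions. Each entry of the computed matrix is a polynomial of degree at most $s$ in $s$ real variables. Subtract from each entry every multiple of $\epsilon/n$ in $[-2,2]$, obtaining $p=n^{O(1)}$ polynomials. By the theorem of Warren (1968), in the form of Pollack and Roy (1993), $p\ge s$ polynomials of degree at most $k$ in $s$ variables have $O(kp/s)^s$ sign patterns, zeros included. Here this is $n^{O(s)}$.

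Two approximating schedules with the same positions and the same pattern agree within $\epsilon/n$ in each entry, hence within $\epsilon$ in norm. They must then have the same target. Therefore $n^{O(s)}\ge N^{Nd/4}$, and $s=\Omega(Nd)=\Omega(n/\epsilon^2)$. ∎

### A.9 Proof of Theorem 5.2

Here $T$ is the walk that moves left, moves right or stays, each with probability $1/3$. Let $t=\lfloor\sqrt L\rfloor$. By the local central limit theorem, there is a constant $b>0$ such that, for large $L$, $T^L[u,v]\ge b/t$ whenever $u$ and $v$ are within distance $5t$. Set $\epsilon_0=b/2$.

Partition the cycle into arcs of $t$ to $2t$ nodes. Let $x$ equal an independent uniform sign on each arc, so that $\|x\|^2=n$. For each node $v$, some arc lies within distance $5t$ of $v$ and misses the ball of radius $t$ around $v$. The sign of that arc has coefficient at least $b$ in $(T^Lx)[v]$. So, given the inputs in the ball, $(T^Lx)[v]$ has variance at least $b^2$.

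Let $\mathcal A_v$ be the event that $v$ receives no message in round $t$. It is determined by the inputs in the ball. On $\mathcal A_v$, a progressive protocol sends nothing more to $v$, so $y[v]$ is determined by those inputs too. Hence
$$\epsilon_0^2\,n\ge\mathbb E\|y-T^Lx\|^2\ge b^2\sum_v\Pr(\mathcal A_v),$$
which gives $\sum_v\Pr(\mathcal A_v)\le n/4$. Outside $\mathcal A_v$, node $v$ receives a message in each of the first $t$ rounds. The expected number of messages is thus at least $3nt/4$, which proves (a).

In a schedule of depth less than $t$, every $y[v]$ is determined by the inputs in its ball. The expected squared error is then at least $b^2n>\epsilon_0^2n$, which proves (b). ∎
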